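# Optimal importance sampling parameters for Bernoulli sums: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider importance sampling for the event that a sum of independent Bernoulli variables exceeds an integer capacity larger than its mean. In their study of rare-event chance constraints, Barrera, Homem-de-Mello, Moreno, Pagnoncelli and Canessa proved that, among product Bernoulli distributions, the largest likelihood ratio on this event is minimized by tilting all variables equally. Their proof combines an exchange argument with the solution of a Karush-Kuhn-Tucker system. We prove the full theorem by replacing both steps with one sign inequality, which shows that a vector of nonnegative tilts is never better than the constant vector built from one of its own entries. The argument also gives uniqueness of the optimal tilt when it is finite, and it applies to exponential tilts of dependent binary variables with full support.

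## 1 Introduction

Chance constraints, which go back to [3], bound the probability that a decision turns out to be infeasible. When the bound is very small, an ordinary sample of moderate size will seldom contain a violation. Barrera et al. [1] address this difficulty with importance sampling (IS). In their telecommunications model a link is blocked when the number of active connections, a sum of independent Bernoulli variables, exceeds its capacity. Each connection receives its own tilting parameter, and the parameters are chosen to minimize the largest likelihood ratio on the blocking event. Their main theorem [1, Theorem 9] states that a common parameter is optimal, however different the connection rates may be, and identifies that parameter by a scalar equation.

Choosing the best *common* parameter is classical. It amounts to optimizing the bound of Chernoff [4], and it is used for Bernoulli default indicators by Glasserman and Li [5]. The worst-case likelihood ratio also serves as the criterion in Botev's minimax tilting for Gaussian vectors [2], where it is treated as a saddle-point problem. More recently, Yao, Fan and Krokhmal [7, Section 4.2] have studied the selection of Bernoulli IS parameters for chance-constrained multicover problems.

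The substance of the theorem is therefore that unequal parameters cannot do better. The proof in [1] sorts the rates and shows by an exchange argument (Lemma 10 there) that some optimal vector is sorted in the opposite order. It then passes to a program with ordering constraints, computes the Hessian of the objective, and constructs and verifies a full set of Karush-Kuhn-Tucker (KKT) multipliers. We are not aware of a simpler proof in the literature. Our numbering and comparisons refer to the 2014 preprint of [1]; we have not examined the proofs in its journal version or in [7].

In this paper we compare an arbitrary vector of parameters directly with a constant one. The likelihood ratio is written as the expectation of an exponential, and the exponent is bounded for every outcome by observing that two numbers have the same sign. This kind of sign argument is familiar from the standard proof of the Neyman-Pearson lemma [6]. Our contribution is the observation that it carries out the whole reduction to one dimension. What remains is a single derivative, and no result from the works cited is needed.

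Section 2 sets up the minimization problem. In Section 3 we state and prove the theorem, and then discuss uniqueness and dependence. Section 4 contains closing remarks.

## 2 Importance sampling for the blocking probability

We follow the notation of [1]. Let $\xi_1,\dots,\xi_C$ be independent Bernoulli variables with means $\rho_c\in(0,1)$. A decision $x=(y,w)$ consists of a vector $y\in\{0,1\}^C$, which marks the connections that use a given link, and a capacity $w\in\mathbb N$. The blocking probability is

$$p(x):=\mathbb P\Big\{\sum_{c=1}^C y_c\xi_c>w\Big\}.$$

Given $\vec\lambda\in\mathbb R^C$, the IS distribution draws the variables independently with means $\hat\rho_c(\lambda_c)$, where

$$\hat\rho_c(t):=\frac{e^{t}\rho_c}{e^{t}\rho_c+1-\rho_c}. \tag{1}$$

The function $\hat\rho_c$ is continuous and strictly increasing, with $\hat\rho_c(0)=\rho_c$ and $\hat\rho_c(\infty):=\lim_{t\to\infty}\hat\rho_c(t)=1$. At an outcome $z\in\{0,1\}^C$, the likelihood ratio of the connections that use the link is

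$$L_x(\vec\lambda,z):=\prod_{c\,:\,y_c=1}e^{-\lambda_cz_c}\big(e^{\lambda_c}\rho_c+1-\rho_c\big). \tag{2}$$

The function to be minimized, defined in [1, equation (56)], is

$$B_x(\vec\lambda):=\max\Big\{L_x(\vec\lambda,z)\ :\ z\in\{0,1\}^C,\ \sum_{c=1}^C y_cz_c>w\Big\}. \tag{3}$$

Its interest is that one replication of the IS estimator has second moment at most $B_x(\vec\lambda)\,p(x)$, compared with $p(x)$ for standard Monte Carlo.

We write $\mathbf 1$ for the vector of ones. As in [1], an infinite parameter is understood as a limit, so that $B_x(\infty\mathbf 1):=\lim_{t\to\infty}B_x(t\mathbf 1)$.

## 3 Minimizing the largest likelihood ratio

### 3.1 Optimality of a common parameter

In [1] the minimization is over $\vec\lambda\ge0$. We allow all real vectors, since the proof is no longer.

**Theorem 1** (Barrera et al. [1, Theorem 9]). *Let $0<\rho_c<1$ for every $c$, and let $x=(y,w)$, with $w\in\mathbb N$, satisfy*

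$$\sum_{c=1}^C\rho_cy_c<w\le\sum_{c=1}^Cy_c-1 .$$

*Then $B_x$ is convex, and there is $\lambda_x^*\in\mathbb R_+\cup\{\infty\}$ such that $B_x(\lambda_x^*\mathbf 1)\le B_x(\vec\lambda)$ for all $\vec\lambda\in\mathbb R^C$. When $w=\sum_cy_c-1$, we have $\lambda_x^*=\infty$ and $\hat\rho_c(\lambda_x^*)=1$. Otherwise $\lambda_x^*$ is the unique real solution of*

$$\sum_{c=1}^C\hat\rho_c(\lambda_x^*)\,y_c=w+1. \tag{4}$$

*Proof.* Coordinates with $y_c=0$ play no role in (2)–(4), so we discard them and label the others $1,\dots,n$. Put $k:=w+1\le n$ and $S:=\xi_1+\dots+\xi_n$. By independence, (2) can be written as

$$L_x(\vec\lambda,z)=\mathbb E\Big[\exp\Big(\sum_{c=1}^n\lambda_c(\xi_c-z_c)\Big)\Big]. \tag{5}$$

This is an average of convex functions of $\vec\lambda$. Hence $B_x$, a maximum of such averages, is convex. For $t\in\mathbb R$ define

$$b(t):=\mathbb E\big[e^{t(S-k)}\big]=e^{-kt}\prod_{c=1}^n\big(e^t\rho_c+1-\rho_c\big).$$

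For $t\ge0$ we have $B_x(t\mathbf 1)=b(t)$, because the maximum in (3) is then attained when $z$ has exactly $k$ ones.

Now take any $\vec\lambda\in\mathbb R^n$. Let $t$ be its $k$-th smallest entry, and let $z$ be the indicator vector of its $k$ smallest entries, with ties broken arbitrarily. For every $c$ and every outcome of $\xi$,

$$(\lambda_c-t)(\xi_c-z_c)\ \ge\ 0, \tag{6}$$

since both factors are nonpositive if $z_c=1$ and both are nonnegative if $z_c=0$. Summing over $c$ gives $\sum_c\lambda_c(\xi_c-z_c)\ge t(S-k)$. As $z$ is admissible in (3), it follows from (5) that

$$B_x(\vec\lambda)\ \ge\ L_x(\vec\lambda,z)\ \ge\ b(t). \tag{7}$$

It remains to minimize $b$. Its logarithmic derivative is

$$(\log b)'(s)=\sum_{c=1}^n\hat\rho_c(s)-k .$$

This function is continuous and strictly increasing on $\mathbb R$, equals $\sum_{c=1}^n\rho_c-k<0$ at $s=0$, and tends to $n-k$ as $s\to\infty$. If $k<n$, it has a unique zero $\lambda_x^*$, which is positive, solves (4) and minimizes $b$. If $k=n$, it is negative everywhere, so $b$ decreases to its infimum at $\lambda_x^*=\infty$. In both cases (7) yields

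$$B_x(\vec\lambda)\ \ge\ b(t)\ \ge\ b(\lambda_x^*)\ =\ B_x(\lambda_x^*\mathbf 1). \qquad\square$$

Inequality (7) can also be read off the product (2). An active connection contributes the factor $\rho_c+(1-\rho_c)e^{-\lambda_c}$, which decreases in $\lambda_c$. An inactive one contributes $e^{\lambda_c}\rho_c+1-\rho_c$, which increases. At the outcome $z$ chosen above, the active connections have $\lambda_c\le t$ and the inactive ones have $\lambda_c\ge t$, so moving every parameter to $t$ increases no factor. Two different rates are never compared, which is why no ordering lemma is needed.

### 3.2 Uniqueness and dependent connections

The proof of Theorem 1 is complete, but we record a further consequence of (6). Since that inequality holds for each outcome, it does not depend on the distribution of $\xi$.

Let $\xi$ now be any random vector in $\{0,1\}^n$, and let $S$ be the sum of its coordinates. For an integer $k$, define the tilted distribution and the largest likelihood ratio by

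$$\mathbb P_{\vec\lambda}\{\xi=z\}:=\frac{e^{\vec\lambda\cdot z}\,\mathbb P\{\xi=z\}}{\mathbb E[e^{\vec\lambda\cdot\xi}]},\qquad B(\vec\lambda):=\max_{z\,:\,\sum_cz_c\ge k}\ \frac{\mathbb P\{\xi=z\}}{\mathbb P_{\vec\lambda}\{\xi=z\}} .$$

For independent coordinates and $k=w+1$, this is $B_x$ viewed as a function of the parameters with $y_c=1$.

**Proposition 2.** *Suppose that $\mathbb P\{\xi=z\}>0$ for all $z\in\{0,1\}^n$, and that the integer $k$ satisfies $\mathbb E[S]<k\le n$.*

1. *If $k<n$, the only minimizer of $B$ on $\mathbb R^n$ is $\lambda^*\mathbf 1$, where $\lambda^*>0$ is the unique solution of $\mathbb E_{\lambda^*\mathbf 1}[S]=k$.*
2. *If $k=n$, then $\inf B=\lim_{t\to\infty}B(t\mathbf 1)=\mathbb P\{S=n\}$, and the infimum is not attained in $\mathbb R^n$.*

*Proof.* The likelihood ratio at $z$ is again the right-hand side of (5). Thus, with $b(s):=\mathbb E[e^{s(S-k)}]$, we still have $B(s\mathbf 1)=b(s)$ for $s\ge0$, and $B(\vec\lambda)\ge b(t)$ when $t$ is the $k$-th smallest entry of $\vec\lambda$. The latter inequality is strict unless $\vec\lambda=t\mathbf 1$. Indeed, if $\lambda_c\ne t$, then (6) is strict on the event $\{\xi_c\ne z_c\}$, which has positive probability.

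Next, $(\log b)'(s)=\mathbb E_{s\mathbf 1}[S]-k$ and $(\log b)''(s)=\operatorname{Var}_{s\mathbf 1}(S)>0$. The first derivative is negative at $0$, and it tends to $n-k$ as $s\to\infty$ because $\mathbb P\{S=n\}>0$. If $k<n$, then $b$ has the unique minimizer $\lambda^*>0$. Hence $B(\vec\lambda)\ge b(t)\ge b(\lambda^*)=B(\lambda^*\mathbf 1)$, with equality throughout only for $\vec\lambda=\lambda^*\mathbf 1$. If $k=n$, then $b(s)=\mathbb E[e^{s(S-n)}]$ decreases strictly to $\mathbb P\{S=n\}$, which gives the second assertion. $\square$

## 4 Conclusions

The optimality of a common tilting parameter in [1] follows from the pointwise inequality (6). That inequality replaces the exchange lemma, the auxiliary constrained program and its KKT multipliers, and it serves the finite and infinite cases at once. Convexity is immediate from the representation (5) and is not used to locate the minimum. Independence is what makes the tilted distribution a product of Bernoulli distributions with the explicit means (1), but the reduction to one parameter does not rely on it. As in [1], optimality here concerns the bound $B_x$, and no claim is made that the same parameters minimize the exact variance.
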